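# The optimal dimension of a Ritz space for parametric generalized EVPs, with and without oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a single Ritz space can be if it must approximate every eigenvalue in $(0,\Lambda)$ of a symmetric positive definite pencil $(A(\sigma),M)$ with relative error $\varepsilon$, for all $\sigma\in[-1,1]^d$. We assume that $A$ is affine, that its values are mutually spectrally equivalent with constant $\kappa$, and that at most $N$ eigenvalues lie in $(0,\rho\Lambda)$ for each $\sigma$. No spectral gap is assumed.

For $1\le\rho\le2$, small $\varepsilon$ and $16\le\kappa\le1/\varepsilon$, we prove that the worst-case dimension is
$$N\Big(\log\frac1\varepsilon\,\log\frac{\kappa}{\rho-1+\varepsilon}\Big)^d$$
up to factors depending only on $d$. In particular, oversampling of the spectral interval can be dropped altogether. For fixed $\kappa$, doing so changes the order from $N\log^d(1/\varepsilon)$ to $N\log^{2d}(1/\varepsilon)$. The upper bound is an existence result. It rests on an identity for null vectors of symmetric pencils, derived from Dirichlet's integral and Euler's reflection formula.

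***Keywords:*** *subspace method, model order reduction, Kolmogorov width, oversampling, eigenvalue problem*

## 1 Introduction

Write $\mathbb S^{n\times n}_{++}$ for the real symmetric positive definite matrices and $\preceq$ for the semidefinite order. Fix $\Lambda>0$, $d\ge1$, $S=[-1,1]^d$ and $M\in\mathbb S^{n\times n}_{++}$. Let $A(\sigma)=A_0+\sum_{m=1}^d\sigma_mA_m$ belong to $\mathbb S^{n\times n}_{++}$ for all $\sigma\in S$. We consider the generalized eigenvalue problem (GEVP)
$$A(\sigma)x(\sigma)=\lambda(\sigma)Mx(\sigma),\qquad \lambda(\sigma)\in(0,\Lambda).\tag{1.1}$$
When (1.1) has to be solved for many $\sigma$, it pays to project it to one subspace $V$. The cost of each solve then depends on $\dim V$.

Most a priori bounds for such reductions use a spectral gap. Andreev and Schwab [2] treat isolated eigenvalues, and Grubišić, Saarikangas and Hakula [7] treat isolated clusters. Exponential convergence of snapshot spaces in one parameter is proved under separation assumptions by Sirković and Kressner [14] and by Hrobat and Nakatsukasa [9]. For Bloch problems, Srivastava [15] gives dimension bounds of order $(g^{-1}\log(1/\varepsilon))^d$, where $g$ is the gap.

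Bisch and Hannukainen [5], building on an idea from [8], replace the gap by *oversampling*. They compute the eigenvectors of an average matrix on an interval longer than $(0,\Lambda)$. The remaining part of an eigenvector of (1.1) is given by a correction operator that is analytic in the $d+1$ variables $(\sigma,\lambda)$. Interpolating it gives a Ritz space and a bound for the error integrated over $S$. On a tensor grid, this takes of order $\log^{d+1}(1/\varepsilon)$ samples for each computed eigenvector. Their theorem requires an oversampling factor above $2$, whereas their experiments favour factors between $1$ and $1.5$.

In this work, we determine what oversampling is worth. Suppose that $A(\sigma)\preceq\kappa A(\sigma')$ for all $\sigma,\sigma'\in S$, and that there are never more than $N$ eigenvalues in $(0,\rho\Lambda)$. Let $\mathcal D$ be the smallest dimension that always suffices for relative error $\varepsilon$ in all eigenvalues of (1.1), uniformly on $S$. For $1\le\rho\le2$, $\varepsilon\le\varepsilon_0(d)$ and $16\le\kappa\le1/\varepsilon$, Theorem 6.1 states that
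$$\mathcal D\asymp_d N\Big(\log\frac1\varepsilon\,\log\frac{\kappa}{\rho-1+\varepsilon}\Big)^d.\tag{1.2}$$
Thus neither the spectral variable nor eigenvalue crossings increase the exponent $d$, and the margin $\rho-1$ enters only through a logarithm. The case $\rho=1$ is included. There, arbitrarily many eigenvalues may lie arbitrarily close above $\Lambda$. We know of no earlier polylogarithmic bound in this case, and of no earlier sharp bound in terms of $\rho$.

Products of two logarithms are familiar from one-parameter source problems [11] and Cauchy matrices [4]. The doubling of the exponent at $\rho=1$ resembles Newman's root-exponential approximation of $|x|$ [12]. The difficulty here is to obtain $d$ such products instead of $d+1$ while keeping the bound linear in $N$. We do this without interpolating eigenvectors. Instead, we prove an identity that equates an integral over a $(d+1)$-dimensional simplex with integrals over $d$-dimensional faces, and we approximate on the faces. The passage from the resulting inequality to a subspace is the "lurking contraction" argument of operator theory, see [1].

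Section 2 fixes the setting and gives two examples. Section 3 contains the identity, and Section 4 uses it to approximate null vectors. The upper bounds for (1.1) are proved in Section 5 and the lower bound in Section 6.

## 2 Background

Eigenvalues $\lambda_k(\sigma)$ and Ritz values $\mu_k(\sigma)$ from $V$ are listed in non-decreasing order with multiplicity. The span of the eigenvectors with eigenvalue at most $t$ is $E_{\le t}(\sigma)$. For $B\succeq0$ we put $\|x\|_B=(x^*Bx)^{1/2}$ and write $\operatorname{dist}_B$ for the corresponding distance. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

### 2.1 Accuracy of a Ritz space

**Definition 2.1.** Let $N\ge1$, $1\le\rho\le2$ and $\kappa\ge2$. The class $\mathcal A(N,\rho,\kappa)$ consists of the problems (1.1), of any size $n$, such that

1. $A(\sigma)\preceq\kappa A(\sigma')$ for all $\sigma,\sigma'\in S$;
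2. for each $\sigma\in S$, at most $N$ eigenvalues of $(A(\sigma),M)$ lie in $(0,\rho\Lambda)$.

A subspace $V\subset\mathbb R^n$ is *$\varepsilon$-accurate* if, for all $\sigma\in S$ and all $k$ with $\lambda_k(\sigma)<\Lambda$, we have $k\le\dim V$ and $\mu_k(\sigma)\le(1+\varepsilon)\lambda_k(\sigma)$. We denote by $\mathcal D(\varepsilon,N,\rho,\kappa)$ the least $D$ such that every problem in the class has an $\varepsilon$-accurate space of dimension at most $D$.

The following estimate is standard, see [10]. We suppress $\sigma$.

**Lemma 2.1.** Let $E$ be the span of the first $k$ eigenvectors and $0<\eta<1$. If $\operatorname{dist}_A(x,V)\le\eta\|x\|_A$ for all $x\in E$, then $k\le\dim V$ and $\mu_k\le\lambda_k/(1-\eta^2)$.

*Proof.* Let $P_V,P_E$ be the $A$-orthogonal projections. For $x\in E$ and $u=P_Vx$ we have $\|u\|_A^2\ge(1-\eta^2)\|x\|_A^2$, so $\dim P_VE=k$. Moreover, $\|u\|_A^2=\langle u,x\rangle_A\le\|P_Eu\|_A\|x\|_A$. Since $P_E$ is also $M$-orthogonal,
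$$(1-\eta^2)\|u\|_A^2\le\|P_Eu\|_A^2\le\lambda_k\|u\|_M^2 .$$
The min-max principle gives the claim. ∎

### 2.2 Applications

**Example 2.1.** In [5], $\alpha\overline A\preceq A(\sigma)\preceq\beta\overline A$, and one computes the $m$ eigenvectors of $(\overline A,M)$ with eigenvalues up to $\rho_0\Lambda$, where $\alpha\rho_0>1$. By the min-max principle, such a problem belongs to $\mathcal A(m,\rho,\kappa)$ with $\rho=\min(2,\alpha\rho_0)$ and $\kappa=\max(2,\beta/\alpha)$.

**Example 2.2.** Consider a conforming finite element discretization of $-\Delta+1+\sum_m\sigma_mq_m$ on a box with Dirichlet conditions. Let the $q_m$ be compactly supported with $\sum_m|q_m|\le1/2$, and take $\Lambda=1$. Then (1.1) asks for all bound states, and $\kappa=3$ is admissible. For $\rho=1$, we may take for $N$ any bound on the finite number of negative eigenvalues of $-\Delta-\sum_m|q_m|$ on the whole space. For any $\rho>1$, the count is unbounded as the box grows and the mesh is refined. Only the case $\rho=1$ therefore gives a dimension bound independent of the discretization.

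## 3 An identity for null vectors

In Section 5, we rewrite (1.1) in the form
$$\Big(M+\sum_{j=0}^dz_jH_j\Big)x=0,\qquad z\in(0,\infty)^{d+1},\tag{3.1}$$
with real symmetric $H_j$ having few negative eigenvalues. Here we derive a relation satisfied by any finite collection of solutions of (3.1).

Put $\mathcal I=\{0,\dots,d+1\}$ and $\theta=1/(d+2)$. Let $\Delta$ be the simplex of positive vectors $(p_i)_{i\in\mathcal I}$ with sum $1$. For $0\le j\le d$, let $\Delta_j$ be the corresponding $d$-dimensional simplex with index set $\mathcal I\setminus\{j\}$. Let $\nu$ and $\nu_j$ be the probability measures on these simplices with densities proportional to $\prod_ip_i^{\theta-1}$. To each $z$ we associate
$$y_j=\frac{\log z_j}{2\pi}\quad(0\le j\le d),\qquad y_{d+1}=-\sum_{j=0}^dy_j,$$
and the functions
$$\psi_z(p)=\prod_{i\in\mathcal I}p_i^{\mathrm iy_i}\ \text{ on }\Delta,\qquad \phi_{j,z}(p)=\prod_{i\ne j}p_i^{\mathrm iy_i}\ \text{ on }\Delta_j .$$
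We use two classical formulas [3, Chapter 1]. The first is Dirichlet's integral over a simplex,
$$\int\prod_ip_i^{a_i-1}\,dp=\frac{\prod_i\Gamma(a_i)}{\Gamma(\sum_ia_i)},\qquad\operatorname{Re}a_i>0 .$$
The second is the reflection formula $\Gamma(a)\Gamma(1-a)=\pi/\sin\pi a$.

**Lemma 3.1.** Let $(z^l,x_l)$ be finitely many solutions of (3.1), with $x_l\in\mathbb C^n$. Define
$$u=\sum_l\psi_{z^l}\,x_l,\qquad u_j=\sum_l\sqrt{z_j^l}\;\phi_{j,z^l}\,x_l .$$
Then
$$\int_\Delta u^*Mu\,d\nu+\sum_{j=0}^d\int_{\Delta_j}u_j^*H_ju_j\,d\nu_j=0.\tag{3.2}$$

*Proof.* Take two solutions $(z,x)$ and $(z',x')$, and put $a_i=\theta+\mathrm i(y_i-y_i')$. Then $\sum_{i\in\mathcal I}a_i=1$, and the two formulas give
$$\int\psi_z\overline{\psi_{z'}}\,d\nu=\prod_{i\in\mathcal I}\frac{\Gamma(a_i)}{\Gamma(\theta)}=:g,\qquad
\int\phi_{j,z}\overline{\phi_{j,z'}}\,d\nu_j=g\,\frac{\Gamma(\theta)\Gamma(1-\theta)}{\Gamma(a_j)\Gamma(1-a_j)}=g\,\frac{\sin\pi a_j}{\sin\pi\theta}.$$
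Since $e^{\mathrm i\pi a_j}=e^{\mathrm i\pi\theta}\sqrt{z_j'/z_j}$, we have
$$2\mathrm i\sqrt{z_jz_j'}\,\sin\pi a_j=e^{\mathrm i\pi\theta}z_j'-e^{-\mathrm i\pi\theta}z_j .$$
By (3.1) and symmetry, both $\sum_jz_j\,x'^*H_jx$ and $\sum_jz'_j\,x'^*H_jx$ equal $-x'^*Mx$. Hence
$$\sum_{j=0}^d\sqrt{z_jz_j'}\,\frac{\sin\pi a_j}{\sin\pi\theta}\,x'^*H_jx=-x'^*Mx .$$
Multiply by $g$ and sum over all ordered pairs of solutions. ∎

## 4 Approximation of null vectors

When $M\succeq0$, all negative contributions to (3.2) come from the negative parts of the $H_j$, and they are integrals in only $d$ variables. This is the source of the exponent $d$ in (1.2).

### 4.1 Approximation on the faces

Fix $j\le d$. We parametrize $\Delta$ by $\Delta_j\times\mathbb R$, using $p'_i=p_i/(1-p_j)$ for $i\ne j$ and $r=\log\big(p_j/(1-p_j)\big)$. In these coordinates,
$$\nu=\nu_j\otimes\omega,\qquad d\omega=w(r)\,dr,\qquad w(r)=\frac{\sin\pi\theta}{\pi}\frac{e^{\theta r}}{1+e^r},\qquad \psi_z=\phi_{j,z}(p')\,e^{\mathrm iry_j}.\tag{4.1}$$
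Note that $w(r)\ge ce^{-|r|}$. The next Lemma will let us express part of the approximation error on a face through the volume term of (3.2).

**Lemma 4.1.** Let $b\ge1$ be a constant depending only on $d$, and let $1\le R\le L$. Let $h$ be entire with $|h(y)|\le\eta e^{b|y|}$ on $\mathbb C$. Then there is a function $g$ with $\|g\|_\infty\le C\eta(Le^R)^C$ such that
$$\Big|h(y)-\int g(r)e^{\mathrm iry}\,d\omega(r)\Big|\le C\eta e^{-L}\qquad\text{for }y\in[-R,R].$$
The function $g$ depends linearly on finitely many Taylor coefficients of $h$.

*Proof.* The map $\zeta=\tanh(y/2)$ takes the strip $|\operatorname{Im}y|<\pi/2$ conformally onto the unit disc, and $|y|\le\frac\pi2+\log\frac2{1-|\zeta|}$. Thus $f(\zeta)=h(y)\cosh(y/2)$ satisfies $|f(\zeta)|\le C\eta(1-|\zeta|)^{-b-1}$. By Cauchy's estimate, its Taylor coefficients obey $|f_k|\le C\eta(k+1)^{b+1}$.

For $y\in[-R,R]$ we have $|\zeta|\le1-e^{-R}$. With $K=\lceil2(b+3)Le^R\rceil$, it follows that
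$$\sum_{k>K}|f_k||\zeta|^k\le C\eta\,e^{-Ke^{-R}/2}\,e^{(b+2)R}\le C\eta e^{-L}.$$

On $|\operatorname{Im}y|\le1$, the function $\tanh^k(y/2)/\cosh(y/2)$ is analytic and bounded by $Ce^{-|\operatorname{Re}y|/2}$, uniformly in $k$. Shifting the contour in its Fourier transform shows that it equals $\int g_k(r)e^{\mathrm iry}dr$ with $|g_k(r)|\le Ce^{-|r|}$. Take $g=\sum_{k\le K}f_kg_k/w$. Then $\|g\|_\infty\le C\eta K^{b+2}$. ∎

**Lemma 4.2.** Let $1\le R\le L$ and $0\le j\le d$. There are a subspace $X_j\subset L^2(\nu_j)$ and an operator $\mathcal E_j:L^2(\nu)\to L^2(\nu_j)$ with
$$\dim X_j\le C(LR)^d,\qquad\|\mathcal E_j\|^2\le\frac1{6(d+1)},$$
such that, whenever $\max_{i\in\mathcal I}|y_i|\le R$,
$$\operatorname{dist}_{L^2(\nu_j)}\big(\sqrt{z_j}\,\phi_{j,z}-\mathcal E_j\psi_z,\;X_j\big)\le e^{-L}.$$

*Proof. Step 1: a splitting.* Divide $\Delta_j$ into $d+1$ pieces according to the largest coordinate. On the piece where $p_k$ is largest, put $t_i=\log(p_k/p_i)\ge0$ for the $d$ indices $i\ne j,k$. Put also $a=1/p_k=1+\sum_ie^{-t_i}\in[1,d+1]$. Since the $y_i$ sum to zero,
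$$\phi_{j,z}=a^{\mathrm iy_j}\prod_{i\ne j,k}e^{-\mathrm iy_it_i}.$$
Let $q=\lceil C_1\sqrt{LR}\rceil$, with $C_1$ chosen in Step 2. Define $\chi(t)=e^{-t}$ for $t\le q$ and $\chi(t)=0$ otherwise. Put $\tilde a=1+\sum_i\chi(t_i)$, so that $|a-\tilde a|\le de^{-q}$.

Let $b_0$ be the maximum of $|\log s|$ on the disc $|s-d-1|\le d+\frac12$. There we have $s^{\mathrm iy}=\sum_lc_l(y)(s-d-1)^l$, where $c_l$ is entire and $|c_l(y)|\le e^{b_0|y|}(d+\frac12)^{-l}$. Therefore $T_p(y)=\sum_{l\le q}c_l(y)(\tilde a-d-1)^l$ satisfies
$$|a^{\mathrm iy}-T_p(y)|\le Ce^{-cq}e^{(b_0+1)|y|},\qquad y\in\mathbb C .$$
As $\sqrt{z_j}=e^{\pi y_j}$, we obtain $\sqrt{z_j}\,\phi_{j,z}(p)=F_z(p)+\phi_{j,z}(p)h_p(y_j)$, where
$$F_z(p)=e^{\pi y_j}T_p(y_j)\prod_{i\neq j,k}e^{-\mathrm iy_it_i},\qquad h_p(y)=e^{\pi y}\big(1-a^{-\mathrm iy}T_p(y)\big).$$
The function $h_p$ is entire, and $|h_p(y)|\le Ce^{-cq}e^{b|y|}$ with $b=\pi+2b_0+1$.

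*Step 2: the operator.* Let $g_p$ be the function that Lemma 4.1 assigns to $h_p$. It depends measurably on $p$. In the coordinates (4.1), set
$$(\mathcal E_jf)(p)=\int g_p(r)f(p,r)\,d\omega(r).$$
Then $\|\mathcal E_j\|\le Ce^{-cq}(Le^R)^C$ and $|\phi_{j,z}h_p(y_j)-\mathcal E_j\psi_z|\le Ce^{-cq}e^{-L}$ pointwise. Now $R+\log L\le2\sqrt{LR}$. So a sufficiently large $C_1$ gives the required bound on $\|\mathcal E_j\|$ and makes the pointwise error at most $e^{-L}/2$.

*Step 3: the subspace.* Expand the powers of $\tilde a-d-1=\sum_i\chi(t_i)-d$. This writes $F_z$ as a linear combination of products $\prod_if_i(t_i)$, where
$$f_i(t)=e^{-\mathrm iy_it}\chi(t)^{n_i},\qquad0\le n_i\le q,$$
and $\chi^0=1$. The absolute values of the coefficients sum to at most $e^{C(q+R)}\le e^{C_2L}$.

Let $\ell=C_3L>q$ and $K=\lceil10(q(q+R)+\ell R)\rceil$. Then $K\le CLR$. Let $Y$ be the space of functions on $[0,\infty)$ that vanish beyond $\ell$ and are polynomials of degree below $K$ on each of $[0,q]$ and $(q,\ell]$. On each of these intervals, $f_i$ is either zero or of the form $e^v$ with $v$ linear in $t$ and $|v|\le K/10$. For such $v$,
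$$\Big|e^v-\sum_{l<K}v^l/l!\Big|\le e^{-K}\le e^{-\ell}.$$
Since $|f_i|\le1$, each product is within $Ce^{-\ell}$ of an element of $Y^{\otimes d}$ on $[0,\ell]^d$. Outside this cube, the approximant vanishes and some $p_i$ is below $e^{-\ell}$. That set has $\nu_j$-measure at most $Ce^{-\theta\ell}$.

Let $X_j$ consist of the functions that belong to $Y^{\otimes d}$ on each piece. Then $\dim X_j\le(d+1)(2K)^d$, and
$$\operatorname{dist}(F_z,X_j)\le Ce^{C_2L-\theta\ell/2}\le e^{-L}/2$$
for sufficiently large $C_3$. Together with Step 2, this proves the Lemma. ∎

### 4.2 The approximating subspace

**Theorem 4.1.** Let $M\succeq0$ and $H_j=P_j-Q_j$ for $0\le j\le d$ be real symmetric matrices with
$$P_j\succeq0,\qquad P_0\succ0,\qquad0\preceq Q_j\preceq2M,\qquad\operatorname{rank}Q_j\le N .$$
For $1\le R\le L$, there is a subspace $V\subset\mathbb R^n$ of dimension at most $CN(LR)^d$ with the following property. Let $(z^l,x_l)$ be finitely many real solutions of (3.1) with $|\log z_j^l|\le R$ for all $j,l$, and let the $x_l$ be mutually $M$-orthogonal. Then $x=\sum_lx_l$ satisfies
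$$\operatorname{dist}_{P_0}(x,V)\le e^{-L}\|x\|_M .$$

*Proof.* Apply Lemma 4.2 with parameters $(d+1)R$ and $L'=C_4L$, where $C_4\ge d+1$ is chosen at the end. For every $z$ with $\max_j|\log z_j|\le R$, fix a decomposition
$$\sqrt{z_j}\,\phi_{j,z}=\mathcal E_j\psi_z+\xi_{j,z}+r_{j,z},\qquad\xi_{j,z}\in X_j,\quad\|r_{j,z}\|\le e^{-L'} .$$

First take any finite family of complex solutions with such $z$, not necessarily orthogonal. In the notation of Lemma 3.1,
$$u_j=\mathcal E_ju+v_j+w_j,\qquad v_j=\sum_l\xi_{j,z^l}x_l,\qquad w_j=\sum_lr_{j,z^l}x_l,$$
where $\mathcal E_j$ acts componentwise. Using $L^2$ norms, (3.2) and $Q_j\preceq2M$ give
$$\begin{aligned}\|M^{1/2}u\|^2+\sum_j\|P_j^{1/2}u_j\|^2&=\sum_j\|Q_j^{1/2}u_j\|^2\\&\le3\sum_j\Big(2\|\mathcal E_j\|^2\|M^{1/2}u\|^2+\|Q_j^{1/2}v_j\|^2+2\|M^{1/2}w_j\|^2\Big).\end{aligned}$$
The terms containing $\mathcal E_j$ sum to at most $\|M^{1/2}u\|^2$ and can be absorbed on the left.

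Next, $\int u_0\,d\nu_0=\sum_l\beta(z^l)x_l$, where by Dirichlet's integral
$$\beta(z)=\sqrt{z_0}\,\frac{\Gamma(1-\theta)}{\Gamma(1-\theta-\mathrm iy_0)}\prod_{i\ne0}\frac{\Gamma(\theta+\mathrm iy_i)}{\Gamma(\theta)} .$$
We have $|\Gamma(1-\theta-\mathrm iy)|\le\Gamma(1-\theta)$, and Stirling's formula gives $|\Gamma(\theta+\mathrm iy)|\ge ce^{-2|y|}$. Hence $|\beta(z)|\ge e^{-CR}$. Jensen's inequality now yields
$$\Big\|\sum_l\beta(z^l)x_l\Big\|_{P_0}^2\le\|P_0^{1/2}u_0\|^2\le6\sum_j\Big(\|Q_j^{1/2}v_j\|^2+\|M^{1/2}w_j\|^2\Big).\tag{4.2}$$

Consider the Hilbert spaces $\mathcal X=\bigoplus_jX_j\otimes\operatorname{ran}Q_j$ and $\mathcal Y=\bigoplus_jL^2(\nu_j;\mathbb C^n)$. To a solution $(z,x)$ we assign
$$G(z,x)=\Big((\xi_{j,z}Q_j^{1/2}x)_j,\ (r_{j,z}M^{1/2}x)_j\Big)\in\mathcal X\oplus\mathcal Y .$$
By (4.2), the rule $G(z,x)\mapsto\beta(z)x$ defines a linear map on the span of these vectors, with values in $(\mathbb C^n,\|\cdot\|_{P_0})$ and norm at most $\sqrt6$. Extend it to an operator $\mathcal T$ on $\mathcal X\oplus\mathcal Y$ with the same bound. Let $V$ consist of the real parts of the vectors in $\mathcal T\mathcal X$. Then $\dim V\le2\dim\mathcal X\le CN(LR)^d$.

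Finally, let $x=\sum_lx_l$ be as in the statement. Then $x=\mathcal T\sum_l\beta(z^l)^{-1}G(z^l,x_l)$. By $M$-orthogonality, the $\mathcal Y$-component of this sum has squared norm
$$\sum_{j,l}|\beta(z^l)|^{-2}\|r_{j,z^l}\|^2\|x_l\|_M^2\le(d+1)e^{2CR-2L'}\|x\|_M^2 .$$
Discard this component and take real parts. The claim follows when $C_4$ is sufficiently large. ∎

## 5 Error analysis

### 5.1 Ritz spaces with oversampling

We first treat a simplex of parameters. The mass matrix is allowed to be singular, as this will be needed for very small eigenvalues.

**Lemma 5.1.** Let $\kappa\ge2$, $0<\delta\le1$, $0<\eta\le1$ and $M\succeq0$. Let $B_0,\dots,B_d\in\mathbb S_{++}^{n\times n}$ satisfy $B_i\preceq\kappa B_j$ for all $i,j$. Assume that each $B_j-(1+\delta)M$ has at most $N$ negative eigenvalues. Then there is a subspace $V$ with
$$\dim V\le CN\Big(\log\frac\kappa\delta\,\log\frac\kappa{\delta\eta}\Big)^d$$
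such that $\operatorname{dist}_B(x,V)\le\eta\|x\|_M$ for every convex combination $B$ of the $B_j$ and every $x$ in the span of the eigenvectors of $(B,M)$ with eigenvalue at most $1$.

*Proof.* Diagonalize $B_j$ and $M$ simultaneously and separate positive and negative parts. This gives $B_j-(1+\delta)M=P_j'-Q_j'$ with $P'_j\succeq0$, $0\preceq Q_j'\preceq2M$ and $\operatorname{rank}Q_j'\le N$. Put
$$\Sigma=\sum_iB_i,\qquad\gamma=\frac\delta{8(d+1)\kappa},\qquad a=\frac{1+\delta/2}{1+\delta},\qquad H_j=B_j-\gamma\Sigma-(1+\delta/2)M .$$
Then $H_j=P_j-Q_j$ with
$$Q_j=aQ_j',\qquad P_j=aP_j'+(1-a)B_j-\gamma\Sigma\succeq\frac\delta8B_j,$$
because $1-a\ge\delta/4$ and $\gamma\Sigma\preceq\frac\delta8B_j$.

Let $B=\sum_js_jB_j$ be a convex combination, let $0<\lambda\le1$, and put $\gamma'=\gamma/(1-(d+1)\gamma)$. A direct calculation gives
$$B-\lambda M=\sum_j(s_j+\gamma')H_j+\tau M,\qquad\tau=\frac{1+\delta/2}{1-(d+1)\gamma}-\lambda\in[\delta/2,2].$$
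Hence an eigenvector with eigenvalue $\lambda$ solves (3.1) with $z_j=(s_j+\gamma')/\tau\in[\gamma/2,2/\gamma]$. Eigenvectors for distinct eigenvalues are $M$-orthogonal, and $B\preceq(8\kappa/\delta)P_0$. Apply Theorem 4.1 with $R=\log(2/\gamma)$ and $L=R+\log(1/\eta)$. ∎

**Theorem 5.1.** Let (1.1) belong to $\mathcal A(N,1+\delta,\kappa)$ with $0<\delta\le1$, and let $0<\varepsilon\le1/2$. There is a subspace $V$ with
$$\dim V\le CN\Big(\log\frac\kappa\delta\,\log\frac\kappa{\delta\varepsilon}\Big)^d$$
such that $\operatorname{dist}_{A(\sigma)}(x,V)\le\varepsilon\|x\|_{A(\sigma)}$ for all $\sigma\in S$ and $x\in E_{\le\Lambda}(\sigma)$. In particular, $V$ is $\varepsilon$-accurate.

*Proof.* By congruence and scaling, assume that $M=I$ and $\Lambda=1$. Put $\eta=\varepsilon^2/(9\kappa)$ and write $A=A(\sigma)$. Divide $S$ into $d!$ simplices, apply Lemma 5.1 on each, and add the spaces. This gives $V_1$ with
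$$\operatorname{dist}_A(x,V_1)\le\eta\|x\|\qquad\text{for }x\in E_{\le1}(\sigma).$$

A second space turns this into a relative bound. Let $W=E_{\le1}(0)$, let $\Pi_W$ be the orthogonal projection onto $W$, and put $\widehat M=\kappa A_0\Pi_W$. This matrix is positive semidefinite, has rank $\dim W\le N$, and satisfies $\widehat M\preceq\kappa^2A$. On $W$ we have $x^T\widehat Mx\ge x^TAx$. By the min-max principle, all nonzero eigenvalues of $A^{-1}\widehat M$ are therefore at least $1$. Its range $A^{-1}W$ is thus spanned by eigenvectors of $(A,\widehat M)$ with eigenvalue at most $1$. Applying Lemma 5.1 with mass matrix $\widehat M$ on each simplex gives $V_2$ with
$$\operatorname{dist}_A(f,V_2)\le\eta\kappa\|f\|_A\qquad\text{for }f\in A^{-1}W .$$

Now split $x\in E_{\le1}(\sigma)$ as $x'+x''$, where $x'$ corresponds to eigenvalues in $(\eta,1]$ and $x''\in E_{\le\eta}(\sigma)$. Then $\operatorname{dist}_A(x',V_1)\le\sqrt\eta\,\|x\|_A$. Decompose $x''=e+f$ with $e\in W^\perp$ and $f\in A^{-1}W$. This decomposition is $A$-orthogonal. Since $\|e\|^2\le\|e\|_{A_0}^2\le\kappa\|e\|_A^2$,
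$$\|e\|_A^2=e^TAx''\le\sqrt{\kappa\eta}\,\|e\|_A\|x''\|_A .$$
For $V=V_1+V_2$, we conclude that
$$\operatorname{dist}_A(x,V)\le(\sqrt\eta+\sqrt{\kappa\eta}+\kappa\eta)\|x\|_A\le\varepsilon\|x\|_A .$$
The last assertion follows from Lemma 2.1. ∎

**Remark 5.1.** Theorem 5.1 bounds the Kolmogorov widths $d_k$, in the $A_0$-norm, of the set of $A_0$-unit vectors in $\bigcup_\sigma E_{\le\Lambda}(\sigma)$. For a compact subset of the unit ball of a Hilbert space, the greedy algorithm has error at most $\sqrt{2d_k}$ after $2k$ steps [6]. Applying Theorem 5.1 with tolerance $\varepsilon^2/(2\kappa^3)$ shows that exact greedy selection from this set attains the same dimension bound, with a larger $C$.

### 5.2 Ritz spaces without oversampling

When $\rho=1$, we create a small margin by a low-rank change of the mass matrix. Any eigenvalue that this change fails to move into the smaller interval turns out to be approximated by a few fixed vectors.

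**Theorem 5.2.** Let (1.1) belong to $\mathcal A(N,1,\kappa)$, and let $0<\varepsilon\le1/2$. There is an $\varepsilon$-accurate space of dimension at most $CN\log^{2d}(\kappa/\varepsilon)$.

*Proof.* Assume that $M=I$, $\Lambda=1$ and $n\ge N$; if $n<N$, take $V=\mathbb R^n$. For a vertex $v$ of $S$, put $H_v=A(v)-I$, and let $\Pi_v$ be the orthogonal projection onto its negative spectral subspace. Then $\operatorname{rank}\Pi_v\le N$. Since $H_v\succeq-I$, we also have $H_v+2\Pi_v\succeq|H_v|$.

For each nonempty set $F$ of vertices, put $G_F=\sum_{v\in F}|H_v|$. Let $U_F$ be spanned by orthonormal eigenvectors for the $N$ smallest eigenvalues of $G_F$, and let $\Pi_F$ be the orthogonal projection onto $U_F$. The matrix
$$K=\sum_v\Pi_v+\sum_F\Pi_F$$
has rank at most $CN$ and norm at most $C$. With a small constant $c_0\le2^{-d}$, define
$$\eta=c_0\varepsilon/\kappa,\qquad\delta=\eta^3/2,\qquad\widetilde M=I+\eta K,\qquad\widetilde\Lambda=(1+\delta)^{-1}.$$
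The pencil $(A(\sigma),\widetilde M)$ has eigenvalues $\tilde\lambda_k\le\lambda_k$. At most $N+\operatorname{rank}K$ of them lie below $1=(1+\delta)\widetilde\Lambda$. Theorem 5.1 provides an $\eta$-accurate space $\widetilde V$ for this pencil on $(0,\widetilde\Lambda)$. The space $V=\widetilde V+\sum_FU_F$ has dimension at most $CN\log^{2d}(\kappa/\varepsilon)$.

Fix $\sigma$ and $k$ with $\lambda_k<1$, so that $k\le N$. If $\tilde\lambda_k<\widetilde\Lambda$, then $\widetilde M\preceq(1+C\eta)I$ gives
$$\mu_k\le(1+C\eta)(1+\eta)\tilde\lambda_k\le(1+\varepsilon)\lambda_k .$$

Suppose instead that $\tilde\lambda_k\ge\widetilde\Lambda$. Write $\sigma=\sum_vs_vv$ as a convex combination, and let $F=\{v:s_v\ge\eta\}$, which is nonempty. We claim that the $N$th smallest eigenvalue of $G_F$ is at most $\eta$. Otherwise $G_F+\eta\Pi_F\succeq\eta I$, and so
$$A(\sigma)-I+2K\succeq\sum_vs_v(H_v+2\Pi_v)+\Pi_F\succeq\eta G_F+\eta^2\Pi_F\succeq\eta^2I .$$
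Every nonzero $x$ in the span of the first $k$ eigenvectors of $A(\sigma)$ then satisfies $2x^TKx>\eta^2\|x\|^2$. It follows that
$$x^T\widetilde Mx>(1+\delta)\|x\|^2>(1+\delta)\,x^TA(\sigma)x .$$
This forces $\tilde\lambda_k<\widetilde\Lambda$, a contradiction.

By the claim, the Rayleigh quotient of $A(v)$ on $U_F$ is at most $1+\eta$ for $v\in F$. By spectral equivalence, it is at most $\kappa(1+\eta)$ for the other vertices, whose total weight is below $2^d\eta$. Since $\lambda_k\ge\widetilde\Lambda$, we get
$$\mu_k\le\mu_N\le(1+\eta)(1+2^d\kappa\eta)(1+\delta)\lambda_k\le(1+\varepsilon)\lambda_k$$
for sufficiently small $c_0$. ∎

**Example 5.1.** Theorem 5.2 fails if the cube is replaced by the unit disc. Let $\omega_1,\dots,\omega_n$ be equally spaced unit vectors in $\mathbb R^2$, with $n\ge3$. Take $M=I$, $\Lambda=1$, and let $A(\sigma)$ be diagonal with entries
$$1+\tfrac14\big(\cos(\pi/n)-\omega_i\cdot\sigma\big).$$
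Then $\kappa=2$, and at most one eigenvalue lies below $1$. At $\sigma=\omega_i$, the $i$th entry is that eigenvalue, and the gap above it is at least $2/n^2$. For $\varepsilon=n^{-2}$, the orthogonal projection onto an $\varepsilon$-accurate space must therefore have all diagonal entries at least $1/2$. Taking the trace gives $\dim V\ge\varepsilon^{-1/2}/2$.

## 6 Optimality

We now construct a problem whose lowest eigenvectors contain a tensor product of Cauchy matrices.

**Lemma 6.1.** For integers $m,q\ge1$, the matrix $\mathcal C=\big(1/(1+e^{(j-i)/q})\big)_{i,j=0}^{m-1}$ satisfies $\|\mathcal C^{-1}\|\le4me^{\pi^2q}$.

*Proof.* With $w_i=e^{i/q}$, we have $\mathcal C_{ij}=w_i/(w_i+w_j)$. The inversion formula for Cauchy matrices [13] gives
$$(\mathcal C^{-1})_{ij}=\frac{4w_i}{w_i+w_j}\,b_ib_j,\qquad b_i=\prod_{k\ne i}\frac{w_i+w_k}{w_i-w_k}.$$
Moreover,
$$\log|b_i|\le2\sum_{k\ge1}\log\coth\frac k{2q}\le4q\int_0^\infty\log\coth t\,dt=\frac{\pi^2q}2 .$$
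So every entry of $\mathcal C^{-1}$ has modulus at most $4e^{\pi^2q}$. ∎

**Theorem 6.1.** For each $d\ge1$ there are $c,C,\varepsilon_0>0$ such that, for all $N\ge1$, $1\le\rho\le2$, $0<\varepsilon\le\varepsilon_0$ and $16\le\kappa\le1/\varepsilon$,
$$cN\Big(\log\frac1\varepsilon\,\log\frac\kappa{\rho-1+\varepsilon}\Big)^d\le\mathcal D(\varepsilon,N,\rho,\kappa)\le CN\Big(\log\frac1\varepsilon\,\log\frac\kappa{\rho-1+\varepsilon}\Big)^d .$$

*Proof.* The upper bound follows from Theorem 5.1 if $\rho-1\ge\varepsilon$, and from Theorem 5.2 otherwise. For the lower bound, take $M=I$ and $\Lambda=1$, and put
$$L=\log\frac1\varepsilon,\qquad\delta=\max(\rho-1,\sqrt\varepsilon),\qquad q=\lfloor c_1L\rfloor,\qquad m=\Big\lceil q\log\frac\kappa{4\delta}\Big\rceil,\qquad r=m^d .$$
The small constant $c_1$ is chosen in Step 3, and $\varepsilon_0$ after it. We may assume that $q\ge1$ and $m\le L^2$. Since $\kappa/\delta\ge16$ and $\delta^2\le\rho-1+\varepsilon$,
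$$m\ge\frac q4\log\frac\kappa{\rho-1+\varepsilon}.$$
It therefore suffices to prove that $\mathcal D\ge Nr$.

*Step 1: the matrices.* Consider a tree with root $o$ and, for each $\mathbf i\in\{0,\dots,m-1\}^d$, a path $o,(\mathbf i,1),\dots,(\mathbf i,d)$. Its adjacency matrix $T$ has norm at most $\sqrt r+2\le3r$. Let $\Pi$ be the coordinate projection that removes the root. For $1\le l\le d$, let $D_l$ be diagonal with entry $\frac\kappa2e^{-i_l/q}$ at each node $(\mathbf i,l)$ and zero elsewhere. For $0<\eta\le1/(24r)$, define
$$A(\sigma)=B+\sum_{l=1}^d\frac{1+\sigma_l}2D_l,\qquad B=I+2\delta(\Pi-\eta T).$$
Then $B\succeq\frac34I$ and $B\preceq A(\sigma)\preceq B+\frac\kappa2I\preceq\kappa B$.

On vectors vanishing at the root, the Rayleigh quotient of $A(\sigma)$ is at least $1+\delta$. Hence $\lambda_2\ge1+\delta\ge\rho$. The root coordinate vector has Rayleigh quotient $1$ and is not an eigenvector. Hence $\lambda_1=1-2\delta\tau$ with $0<\tau\le3r\eta$. The lowest eigenvector does not vanish at the root, and we normalize it to equal $1$ there.

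*Step 2: the eigenvectors.* For $\mathbf j\in\{0,\dots,m-1\}^d$, define $\sigma^{\mathbf j}\in S$ by
$$\frac{1+\sigma_l^{\mathbf j}}2=\frac{4\delta}\kappa e^{j_l/q}\le1 .$$
Let $x^{\mathbf j}$ be the lowest eigenvector at $\sigma^{\mathbf j}$. Its values along the path $\mathbf i$ satisfy
$$\big(1+\tau+e^{(j_l-i_l)/q}\big)x_l-\eta(x_{l-1}+x_{l+1})=0,\qquad x_0=1,\quad x_{d+1}=0 .$$
The matrix $J$ of this $d\times d$ tridiagonal system satisfies $J\succeq I/2$. Thus $\|x^{\mathbf j}\|^2\le1+4r\eta^2\le4$. When $r\eta$ is small, Cramer's rule gives
$$x^{\mathbf j}_{(\mathbf i,d)}=\frac{\eta^d}{\det J}=\eta^d\Big(\prod_{l=1}^d\mathcal C_{i_lj_l}+O(r\eta)\Big),$$
with an implied constant depending only on $d$.

Let $X$ be the matrix with the $r$ columns $x^{\mathbf j}$. Its rows at the leaves form $\eta^d(\mathcal C^{\otimes d}+\mathcal R)$, where $\|\mathcal R\|\le Cr^2\eta$. By Lemma 6.1, the smallest singular value of $\mathcal C^{\otimes d}$ is at least $\chi=(4me^{\pi^2q})^{-d}$. Choose $\eta=c_2\chi/r^2$ with $c_2$ small. The smallest singular value of $X$ then satisfies
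$$s_{\min}(X)\ge\eta^d\chi/2\ge L^{-C}e^{-Cq},\tag{6.1}$$
with $C$ independent of $c_1$.

*Step 3: the dimension.* The direct sum $I_N\otimes A(\sigma)$ belongs to $\mathcal A(N,\rho,\kappa)$. Let $V$ be $\varepsilon$-accurate for it, with orthogonal projection $P_V$. For each $\sigma$, the space $V$ contains an $N$-dimensional subspace $U$ on which the Rayleigh quotient is at most $\lambda_1+\varepsilon$. The gap above the $N$-dimensional lowest eigenspace $E$ is at least $\delta$. So each unit vector of $U$ lies within $\sqrt{\varepsilon/\delta}\le\varepsilon^{1/4}$ of $E$. As the dimensions agree, each unit vector of $E$ also lies within $\varepsilon^{1/4}$ of $U$. Consequently,
$$\|(I-P_V)(I_N\otimes X)\|\le2\sqrt r\,\varepsilon^{1/4}\le2L^de^{-L/4}.$$
If $\dim V<Nr$, then $P_V(I_N\otimes X)$ has a nontrivial kernel, and hence $s_{\min}(X)\le2L^de^{-L/4}$. This contradicts (6.1) when $Cc_1\le1/8$ and $\varepsilon_0$ is sufficiently small. ∎

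## 7 Conclusion

For affine problems on a cube, and in the parameter range of Theorem 6.1, we have determined the worst-case dimension of a common Ritz space up to factors depending only on $d$. At fixed $\kappa$, any fixed amount of oversampling gives the order $N\log^d(1/\varepsilon)$, and no oversampling gives $N\log^{2d}(1/\varepsilon)$. The upper bounds do not depend on the matrix size or on any gap. In particular, they cover all bound states in Example 2.2, uniformly in the mesh and the box.

We have not tracked how the constants grow with $d$. The lower bound uses specially constructed matrices, so a given finite element problem may admit smaller spaces. Finally, we give no bound on the offline cost. It remains open whether spaces of optimal dimension can be built from a comparable number of linear solves.
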